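# The accuracy limit of stabilization with spiking neuronal communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the output of an unstable plant reaches the controller only through the spikes of integrate-and-fire neurons, existing designs guarantee an ultimate error that is tied to the firing thresholds, even without noise. We ask what accuracy the same neurons allow when the thresholds are fixed and the decoder and the controller are arbitrary. Let $\delta$ bound the disturbance and the measurement noise. For every stabilizable and detectable linear time-invariant plant with an eigenvalue in the open right half-plane, we prove that the optimal worst-case ultimate error is of order $1/\log(1/\delta)$ as $\delta\to0$. With one output and no zero at the origin, it is asymptotic to $h\Delta/\log(1/\delta)$, where $h$ is the sum of the real parts of the unstable eigenvalues and $\Delta$ is the smaller threshold. A single controller that does not know $\delta$ attains these rates. It ensures practical input-to-state stability and, without noise, convergence to zero with finitely many spikes. The lower bound has a local version for nonlinear plants whose output vanishes at the equilibrium. For small thresholds, the constant $h\Delta$ is attained locally for a class of single-output nonlinear plants with hyperbolic linearization.

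*Keywords:* Neuromorphic control; Integrate-and-fire neurons; Fundamental limitations; Entropy; Input-to-state stability

## 1 Introduction

In neuromorphic control, sensors communicate through identical spikes, so that all information lies in the spiking times. Petri, Postoyan, Steur and Heemels [1] recently showed that such a link suffices for robust stabilization. In their scheme, two integrate-and-fire neurons encode the positive and negative parts of each output, and a linear filter decodes the spikes. The closed loop is practically input-to-state stable (ISS). Its ultimate bound contains an offset that depends on the thresholds and remains when the noise disappears.

The offset can be reduced by lowering the thresholds. This leaves open whether it is imposed by the encoder or is due to the way the spikes are decoded. An exact spiking time is a real number, so a few spikes may say a great deal about the state. On the other hand, the neurons of [1] are charged only by the output that is being regulated. The better the regulation, the longer they stay silent, and the longer the unstable modes amplify the noise unobserved.

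We determine where these two effects balance. The encoder of [1] is kept, with fixed thresholds, and every causal decoder and controller is allowed. Let $\delta$ bound the disturbance and the measurement noise, and let $h>0$ be the sum of the real parts of the unstable eigenvalues. For every stabilizable and detectable linear time-invariant (LTI) plant, the smallest worst-case ultimate output error $\mathcal E(\delta)$ is of order $1/\log(1/\delta)$. If the plant has one output and no zero at the origin, then

$$\mathcal E(\delta)=\frac{h\,\Delta_{\min}}{\log(1/\delta)+O(\log\log(1/\delta))},$$

where $\Delta_{\min}$ is the smaller threshold. Hence the ultimate error has no floor, but no controller achieves a linear, or even a Hölder, gain from the noise to this error. One controller attains the upper bounds for all small $\delta$, without knowing $\delta$, the initial state or the initial membrane potentials. We also prove a local lower bound for $C^1$ plants whose output vanishes at the equilibrium. We match it locally, with small thresholds, for a class of single-output $C^2$ plants with hyperbolic linearization.

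Compared to [1] and to the related results [2–4], whose ultimate bounds vanish only with the thresholds or the spike amplitudes, our bounds vanish with the noise and come with a converse. In [5], semi-global asymptotic stability is obtained by using graded spikes and adding a bias current to the neuron, whereas the encoder is unchanged here. The information carried by event times is studied in [8–10]. In particular, [10] compares the entropy of a scalar plant with the capacity of a timing channel. In those works the transmission rule is designed. Here it is given, and every spike has to be paid for with regulation error.

Several of our tools are classical. The converse uses volume counting, as do the data-rate theorems [6, 7]; see [17] for a recent version for general sensors. Using the input to extract information from a fixed sensor goes back to [11], and biasing an integrate-and-fire neuron is standard in time encoding [12]. The decoder is of set-membership type [13], and its two phases resemble the zooming of [15]. The factor $e^{hT}$ associated with a sampling period $T$ is familiar from control under signal-to-noise constraints [14].

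Sections 2 and 3 give the notation and the problem. Section 4 contains the lower bound. The controller is designed in Section 5 and analyzed in Section 6. Nonlinear plants are treated in Section 7 and examples in Section 8. The three longest proofs are in the appendices.

## 2 Preliminaries

*Norms.* The Euclidean norm is $|\cdot|$ and the induced matrix norm is $\|\cdot\|$. The essential supremum of $|v|$ over an interval $J$ is $\|v\|_J$. All inputs are measurable and locally essentially bounded. The imaginary unit is $\iota$.

*Spectral projections.* Given a matrix $A$, we write $\Pi_-,\Pi_0,\Pi_+$ for its spectral projections associated with the eigenvalues of negative, zero and positive real part.

*Constants.* Throughout, $L:=\log(1/\delta)$. The letter $c$ denotes a positive constant that may change from line to line. It may depend on the plant and the thresholds, but not on time, initial conditions, noise, or the parameter $T$ introduced in Section 5.

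## 3 Problem description

We consider the plant

$$\dot x=f(x,u,d),\qquad y=g(x)+w, \tag{1}$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The maps $f$ and $g$ are $C^1$, with $f(0,0,0)=0$ and $g(0)=0$. The linearization at the origin is

$$\dot x=Ax+Bu+Fd,\qquad y=Cx+w. \tag{2}$$

We assume throughout that $h:=\sum_{\lambda}\max\{0,\Re\lambda\}>0$, where the sum runs over the eigenvalues of $A$ with multiplicity.

*Spike encoder.* As in [1], there are $2p$ neurons $\nu=(i,\ell)\in\{1,\dots,p\}\times\{1,2\}$, with potentials governed by

$$\dot\xi_\nu=z_\nu(y):=\max\{0,(-1)^{1+\ell}y_i\},\qquad \xi_\nu(0)\in[0,\Delta_\nu].$$

When $\xi_\nu$ reaches the fixed threshold $\Delta_\nu>0$, neuron $\nu$ fires and $\xi_\nu$ is reset to $0$. The *record* on $[0,t]$ lists which neurons fired and when, and $N(t)$ is its number of spikes. The total firing rate under a constant output $y$ is

$$\rho(y):=\sum_\nu z_\nu(y)/\Delta_\nu\le \sqrt p\,|y|/\Delta_{\min},\qquad \Delta_{\min}:=\min_\nu\Delta_\nu. \tag{3}$$

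*Controllers.* We merge the decoder and the controller. A *controller* assigns to each finite record an input signal, which is applied until the next spike. No regularity with respect to the record is required. This class contains the filter–controller pairs of [1].

*Scenarios.* A *scenario* is a tuple $(x(0),\xi(0),d,w)$, and its *level* is $\max\{\|d\|_{[0,\infty)},\|w\|_{[0,\infty)}\}$. A controller and a scenario determine a maximal solution. It is *complete* if it is defined for all $t\ge0$, which excludes finite escape and accumulation of spikes.

**Objective 1.** Determine, as $\delta\to0$, the behavior of

$$\mathcal E(\delta):=\inf_{\text{controllers}}\ \sup_{\text{scenarios of level}\,\le\,\delta}\ \limsup_{t\to\infty}|g(x(t))|,$$

where incomplete solutions count as $+\infty$, and attain it with a controller independent of $\delta$.

We address Objective 1 globally for (2) and locally for (1).

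## 4 A lower bound for all controllers

Noise of size $\delta$ can blur each threshold, so that one spike reveals about $L$ nats. The next proposition, proved in Appendix A, makes this precise.

**Proposition 1.** *Let $Z$ and $U$ be closed sets of states and input values, with $|g|\le1$ on $Z$, and let $H>0$. Suppose that, for every $U$-valued input and every bounded set $X$, the states in $X$ whose solution with $d=0$ stays in $Z$ on $[0,t]$ form a set of measure $O(e^{-Ht})$.*

*Then, for every $\delta\in(0,1/e]$ and every controller, there is a scenario of level at most $\delta$, with $d=0$, $\xi(0)=0$ and $|x(0)|\le\delta$, that has the following property. If its solution is complete and $(x,u)\in Z\times U$ for all large times, then*

$$\liminf_{t\to\infty}\frac1t\int_0^t\rho(g(x))\ \ge\ \liminf_{t\to\infty}\frac{N(t)}t\ \ge\ \frac{H-3/L}{L+\log L+c_0},$$

*where $c_0:=\max\{0,\log(16p^{3/2}/\Delta_{\min})\}$.*

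**Theorem 1.** *The following holds.*

*(i) Consider (2) with $(A,C)$ detectable. For all small $\delta$, every controller admits a scenario of level at most $\delta$ whose solution is incomplete or satisfies*

$$\limsup_{t\to\infty}\rho(Cx(t))\ge\frac{h}{L+\log L+c}.$$

*(ii) Consider (1) and let $H\in(0,h)$. There is $r>0$ such that, for all small $\delta$, every controller admits a scenario of level at most $\delta$, with $|x(0)|\le\delta$, whose solution is incomplete, or satisfies $\limsup_{t\to\infty}(|x|+|u|)\ge r$, or satisfies $\limsup_{t\to\infty}\rho(g(x))\ge H/L$.*

*Proof.* (i) Take $Z=\{x:|Cx|\le1\}$ and leave the input unrestricted. Suppose two solutions with the same input stay in $Z$ on $[0,t]$, with $t\ge1$. Their initial difference $v$ satisfies $|Ce^{As}v|\le2$ on $[t-1,t]$. By detectability, $|e^{At}\Pi_+v|\le c$. The determinant of $e^{At}$ on the range of $\Pi_+$ is $e^{ht}$, so Proposition 1 applies with $H=h$. If the resulting solution leaves $Z$ at arbitrarily large times, the claim is immediate for small $\delta$.

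(ii) Write $x=(x_+,x_c)$ according to $\Pi_+$ and $I-\Pi_+$, and let $A_+,A_c$ be the blocks of $A$. Choose $a>0$ and an inner product for which the splitting is orthogonal, $\langle A_+v,v\rangle\ge3a|v|^2$ and $\langle A_cv,v\rangle\le a|v|^2$. Fix $\varepsilon\in(0,a]$ with $h-2n\varepsilon>H$. Let $Z$ and $U$ be balls around $0$ on which $|g|\le1$ and $\|\partial_xf(x,u,0)-A\|\le\varepsilon$.

Differences of solutions that stay in $Z$, and solutions of the variational equation along them, satisfy $\dot v=(A+E(t))v$ with $\|E\|\le\varepsilon$. Hence

$$\tfrac{d}{dt}\big(|v_+|^2-|v_c|^2\big)\ge4a\big(|v_+|^2-|v_c|^2\big),$$

and the cone $|v_c|\le|v_+|$ is forward invariant.

Fix $x_c(0)$. On the states whose solution stays in $Z$, the map $x_+(0)\mapsto x_+(t)$ is therefore injective. The derivative $(Y_+,Y_c)$ of $x(t)$ with respect to $x_+(0)$ satisfies $\|Y_cY_+^{-1}\|\le1$ and

$$\dot Y_+=(A_++E_{++}+E_{+c}Y_cY_+^{-1})Y_+.$$

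Thus $\det Y_+\ge e^{(h-2n\varepsilon)t}$. The image of the map is bounded, so a change of variables and Fubini's theorem give the hypothesis of Proposition 1 with exponent $h-2n\varepsilon$. ∎

## 5 Decoder and controller for LTI plants

To match Theorem 1, we keep the output slightly away from zero, so that spikes are rare and almost evenly spaced. We present this excitation (Section 5.1), quantify what the spikes then reveal (Section 5.2), and define the controller (Section 5.3).

**Assumption 1.** The plant is (2), $(A,B)$ is stabilizable and $(A,C)$ is detectable.

The sharp constant will be obtained under the additional condition

$$p=1,\qquad \operatorname{rank}\begin{pmatrix}A&B\\C&0\end{pmatrix}=n+1. \tag{4}$$

### 5.1 Excitation signal

We first reduce the plant. Ignore every output whose row $C_i$ satisfies $C_i(sI-A)^{-1}B\equiv0$. Such a row vanishes on the controllable subspace, which contains all eigenvectors with $\Re\lambda\ge0$. Detectability is therefore preserved. Then factor out the unobservable subspace, which leaves $h$ unchanged. Until Theorem 2, we work with this reduced plant, which is observable and has no zero row in its transfer matrix.

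We fix a solution $(\bar x,\bar u)$ of $\dot{\bar x}=A\bar x+B\bar u$, with output $\bar y=C\bar x$, and one neuron $\nu_i$ in each channel.

- **(a)** If (4) holds for the original plant, $\nu_1$ is a neuron with threshold $\Delta_{\min}$, and $(\bar x,\bar u)$ is an equilibrium with $z_{\nu_1}(\bar y)=h\Delta_{\min}$. We set $P:=0$.
- **(b)** Otherwise, $\nu_i:=(i,1)$ and $(\bar x,\bar u):=\Re\big[((\iota\omega I-A)^{-1}Bv,\,v)\,e^{\iota\omega t}\big]$. For $v$ outside finitely many proper subspaces and all large $\omega$, every $\bar y_i$ is a nonzero sinusoid. We set $P:=2\pi/\omega$.

Let $r_i$ be the mean of $z_{\nu_i}(\bar y)/\Delta_{\nu_i}$. In case (a), $r_1=h$. In case (b), we scale $v$ so that $r_i\ge h$ for all $i$. The frequency $\omega$ is fixed large enough for Lemma 2 and Proposition 2 below, in a way that depends only on $(A,C)$.

### 5.2 Scenarios with the same spikes

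**Lemma 1.** *There is $c_1$, depending only on $(A,C)$, such that if $\dot v=Av+q$ on an interval $J$ of length one, then for every signal $w$,*

$$\|v\|_J\le c_1\Big(\sup_{J'\subset J}\Big|\int_{J'}(Cv+w)\Big|+\|q\|_J+\|w\|_J\Big),$$

*where $J'$ ranges over the subintervals of $J$.*

*Proof.* By observability, $v_0\mapsto\sup_{J'\subset[0,1]}|\int_{J'}Ce^{At}v_0\,dt|$ is a norm. The claim follows by variation of constants. ∎

Two scenarios are *twins* on $[0,t]$ if, under the same input, they generate the same record on $[0,t]$. We write $\tilde x,\tilde y,\tilde\xi$ for the differences of their states, outputs and potentials. Since the resets coincide, $\tilde\xi_\nu$ is absolutely continuous and vanishes at each spike of $\nu$. Moreover, $|\tilde\xi_\nu|\le\Delta_\nu$ and

$$\tilde y_i=\dot{\tilde\xi}_{i,1}-\dot{\tilde\xi}_{i,2},\qquad |\dot{\tilde\xi}_\nu|\le|\tilde y|. \tag{5}$$

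By Lemma 1, twins of level at most $\eta$ satisfy

$$\|\tilde x\|_{[0,t]}\le c(1+\eta),\qquad t\ge1. \tag{6}$$

The constant term disappears when the spikes are dense.

**Lemma 2.** *For every $R>0$ there is $M\ge1$ with the following property. If twins of level at most $\eta$ both have outputs within $R$ of $M\bar y$ on an interval $J$ of length one, then $|\tilde x|+\max_i|\tilde\xi_{\nu_i}|\le c\eta$ on $J$.*

*Proof.* Let $\gamma:=\min\{1,1/(8\sqrt p\,c_1\|C\|)\}$ and require $P\le\gamma$. For large $M$, every neuron fires in every subinterval of $J$ of length $\gamma$. The only exception is the neuron opposite to $\nu_1$ in case (a), for which $\tilde\xi_\nu$ is constant on $J$. For the other neurons, (5) gives $\|\tilde\xi_\nu\|_J\le\gamma\|\tilde y\|_J$. Hence

$$\Big|\int_{J'}\tilde y\Big|\le4\sqrt p\,\gamma\|\tilde y\|_J\le\frac{\|\tilde x\|_J}{2c_1}+c\eta,$$

and Lemma 1 concludes. ∎

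Under the output $\bar y/T$, neuron $\nu_i$ fires about every $T/r_i$ time units, and resonant periods must be avoided. Let $\vartheta:=1/(p(n+1)^2)$. We call $T$ *admissible* if $\operatorname{dist}(\beta T/r_i,2\pi\mathbb Z)\ge\vartheta$ for all $i$ and all positive differences $\beta$ between imaginary parts of elements of $\operatorname{spec}(A)\cup\{0\}$.

There are at most $p(n+1)^2/2$ such conditions. Each excludes at most a fraction $2\vartheta/\pi$ of any interval longer than its period. Hence every interval of some fixed length $\ell_0$ contains an admissible $T$.

The next proposition, proved in Appendix B, is the central estimate.

**Proposition 2.** *Let $(\Pi,\chi)$ be either $(\Pi_0+\Pi_+,1)$ or $(\Pi_0,0)$, and let $T$ be admissible and large enough. Consider twins on $[0,t]$ of level at most $\eta$, and a time $s\le t$ such that:*

*(i) both outputs are within $T^{-3}$ of $\bar y/T$ on $[s,t]$;*

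*(ii) $|\tilde x(s)|\le\eta$ and $|\tilde\xi_{\nu_i}(s)|\le\eta$ for all $i$;*

*(iii) $|(I-\Pi)\tilde x|\le\eta$ on $[s,t]$.*

*Then $|\tilde x(t)|\le T^ce^{\chi T}\eta$.*

### 5.3 Controller

*Decoder.* A scenario is *compatible* at time $k\in\{1,2,\dots\}$ if, under the input applied so far, it generates the record received on $[0,k]$. Let $\delta_k$ be the infimum of the levels of the compatible scenarios. The sequence $\delta_k$ is nondecreasing, and $\delta_k\le\max\{\|d\|_{[0,k]},\|w\|_{[0,k]}\}$.

At time $k$, the decoder selects a compatible scenario $\mathsf S_k$. Its level is at most $2\delta_k$ if $\delta_k>0$, and at most $e^{-k^2}$ otherwise. On $[k,k+1)$, the estimate $\hat x$ follows the plant equation with $d=0$, starting from the state of $\mathsf S_k$ at time $k$.

*Feedback.* Let $A+BK$ be Hurwitz. We apply $u=0$ on $[0,1)$, and afterwards

$$u=b\bar u+K(\hat x-b\bar x), \tag{7}$$

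where the amplitude $b\in[0,M]$ is updated at integer times.

*Amplitude.* Time is divided into episodes, the first of which starts at $k=1$. An episode starting at $k_0$ stores $\sigma:=\delta_{k_0}$, and the next one starts at the first $k$ with $\delta_k>2\sigma$. Each episode has two phases.

1. *Acquisition.* Use $b=M$ until the first integer $k_1\ge k_0$ at which the state of $\mathsf S_{k_1}$ is within $R_0$ of $M\bar x$ on $[k_1-1,k_1]$.
2. *Hold.* From $k_1$ on, use $b=1/T$ if $0<\sigma\le\delta_0$, and $b=0$ otherwise. Here $T$ is an admissible number with

$$0\le\log(1/\sigma)-c_2\log\log(1/\sigma)-T\le\ell_0. \tag{8}$$

The constants $R_0$, $M$, $c_2$ and $\delta_0\le1/4$ are fixed, in this order, in the next section.

## 6 Closed-loop stability and accuracy

### 6.1 The reduced plant

**Proposition 3.** *The constants can be chosen so that the following holds for some $\mu>0$.*

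*(i) All solutions are complete and satisfy*

$$|x(t)|+|u(t)|\le c\big(e^{-\mu t}|x(0)|+\|d\|_{[0,t]}+\|w\|_{[0,t]}+1\big). \tag{9}$$

*(ii) For every scenario of level at most $\delta\in(0,\delta_0]$, there is $b\in[0,1/(L-c\log L)]$ such that*

$$\limsup_{t\to\infty}\big(|x-b\bar x|+|u-b\bar u|\big)\le c/L^2.$$

*(iii) For every scenario of level $0$, $x$ and $u$ tend to zero exponentially.*

*Proof.* The input is bounded on bounded intervals, so solutions are complete. While $b$ is constant, the state $x'$ of any scenario driven by the input (7), with disturbance $d'$, satisfies

$$|x'(t)-b\bar x(t)|\le ce^{-\mu(t-s)}|x'(s)-b\bar x(s)|+c\int_s^te^{-\mu(t-\tau)}\big(|x'-\hat x|+|d'|\big)d\tau. \tag{10}$$

Moreover, for $t\in[k,k+1)$,

$$|x'(t)-\hat x(t)|\le c\big(|x'(k)-\hat x(k)|+\|d'\|_{[k,t]}\big). \tag{11}$$

By (6) and (11), the true state satisfies $|x-\hat x|\le c(1+\|d\|_{[0,t]}+\|w\|_{[0,t]})$ for $t\ge1$. Treating $b(\bar u-K\bar x)$ as a bounded input gives (i).

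*Step 1: the last episode.* Let the true level be at most $\delta\le\delta_0$. Each new episode more than doubles $\sigma$, and $\sigma\le\delta$. Hence there is a last episode.

If its acquisition phase never ended, (10) and (6) would eventually put the state of $\mathsf S_k$ within a constant of $M\bar x$ on $[k-1,k]$. This constant does not depend on $M$. We take $R_0$ larger, so the phase ends at some time $k_1$.

By (6), every scenario of level at most one that is compatible at $k_1$ has its state within $R$ of $M\bar x$, and its output within $R$ of $M\bar y$, on $[k_1-1,k_1]$. Here $R$ is again independent of $M$, and we take $M$ from Lemma 2. Thus any two scenarios compatible at $k_1$, of level at most $\eta\le1$, satisfy

$$|\tilde x(k_1)|+\max_i|\tilde\xi_{\nu_i}(k_1)|\le c\eta. \tag{12}$$

*Step 2: the case $\sigma=0$.* Here $b=0$ from $k_1$ on. Take a scenario compatible at $k\ge k_1$, of level at most $e^{-k^2}$, with state $x'$ and output $y'$. For $k_1\le j\le k$, compare it with $\mathsf S_j$. By (12) and Gronwall's inequality, $|x'(j)-\hat x(j)|\le ce^{cj-j^2}$. Then (10) and (11) give

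$$|x'(t)|+|u(t)|\le ce^{-\mu(t-k_1)}\quad\text{on }[k_1,k).$$

If the true level is zero, this applies to the true scenario for every $k$, which proves (iii).

In general, it applies to $\mathsf S_k$ and gives $\int_{k_1}^k|y'|\le c$ for all $k$. So the record contains finitely many spikes, and $u\to0$. The true output is then integrable, and Lemma 1 yields $\limsup|x|\le c\delta$. This proves (ii) with $b=0$.

*Step 3: the case $\sigma>0$, scenarios of low level.* Let $\eta:=4\sigma$ and $s:=k_1+(5/\mu)\log T$. Let $\mathcal S_k$ be the set of scenarios of level at most $\eta$ that are compatible at $k$. These sets decrease with $k$, and $\mathsf S_k\in\mathcal S_k$ for $k\ge k_1$. By (8), for any given $c$ we have

$$T^ce^T\eta\le T^{-5} \tag{13}$$

once $c_2$ is large and $\delta_0$ is small.

We claim that, for all $k\ge k_1$, any two members of $\mathcal S_k$ satisfy $|\tilde x(k)|\le T^{-5}$. For $k=k_1$ this follows from (12). Suppose it holds up to $k$. By (11), every member of $\mathcal S_{k+1}$ satisfies $|x'-\hat x|\le cT^{-5}$ on $[k_1,k+1)$. By (10),

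$$|x'-\bar x/T|+|u-\bar u/T|\le cT^{-5}\quad\text{on }[s,k+1). \tag{14}$$

For two members of $\mathcal S_{k+1}$, (12), (5) and Gronwall's inequality bound $\tilde x$ and $\tilde\xi_{\nu_i}$ by $T^c\eta$ on $[k_1,\min\{s,k+1\}]$. This settles the case $k+1\le s$. Otherwise, note that $|\Pi_-\tilde x|\le c\eta$ on $[k_1,k+1]$. Proposition 2 applies with $\chi=1$ and with $T^c\eta$ in place of $\eta$, and (13) completes the induction. Hence (14) holds for all $k$.

*Step 4: the case $\sigma>0$, the true scenario.* The true level may be much larger than $\sigma$, since noise need not show in the record. We therefore compare the true scenario with $\mathsf S_k$ for large $k$. Both have level at most $4\delta$.

Integrate $\Pi_-\tilde x$ forward from $k_1$, using (12), and $\Pi_+\tilde x$ backward from $k$, using (6). This gives

$$|(I-\Pi_0)\tilde x|\le c\delta\quad\text{on }[k_1,k-cL]. \tag{15}$$

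By (8) and $\sigma\le\delta$, we have $T\ge L-c\log L$. To bound $\Pi_0\tilde x$, we distinguish two cases.

Suppose $T\le L^2$. As in Step 3, $\tilde x(s)$ and $\tilde\xi_{\nu_i}(s)$ are bounded by $T^c\delta$. As long as $|\tilde x|\le T^{-5}$ on $[s,t]$, with $t\le k-cL$, both outputs are within $T^{-3}$ of $\bar y/T$ by (14). Proposition 2 with $\chi=0$ then gives $|\tilde x(t)|\le T^c\delta<T^{-5}$, for small $\delta_0$. By continuity, $|\tilde x|<T^{-5}$ on all of $[s,k-cL]$.

Suppose $T>W:=L^2$, and let $[t,t+W]\subset[s,k]$. By (14), this window contains at most $c$ spikes. Hence the norms of both outputs have integral at most $c$ over it. Summing Lemma 1 over unit intervals gives $\int_t^{t+W}|\tilde x|\le c$. On the other hand,

$$\big|\Pi_0\tilde x(t+\tau)-e^{A\tau}\Pi_0\tilde x(t)\big|\le c\delta W^n,\qquad 0\le\tau\le W.$$

For $v$ in the range of $\Pi_0$, the Jordan decomposition shows that $|e^{A\tau}v|$ is comparable to the norm of a polynomial in $\tau$, of degree less than $n$ and with value $v$ at $0$. Rescaling time gives $\int_0^W|e^{A\tau}v|\,d\tau\ge W|v|/c$. Therefore $|\Pi_0\tilde x(t)|\le c/L^2$.

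In both cases, letting $k\to\infty$ and using (14) proves (ii) with $b=1/T$. ∎

### 6.2 Main result

**Theorem 2.** *Suppose Assumption 1 holds, and let the thresholds be arbitrary. There are a controller and constants $\Gamma,\delta_0>0$ such that the following holds.*

*(i) All solutions are complete and satisfy the practical ISS bound (9).*

*(ii) For every $\delta\in(0,\delta_0]$ and every scenario of level at most $\delta$,*

$$\limsup_{t\to\infty}\big(|x|+|u|\big)\le\frac cL,\qquad \limsup_{t\to\infty}|Cx|\le\frac{\Gamma}{L-c\log L}.$$

*If (4) holds, then $\Gamma=h\Delta_{\min}$.*

*(iii) If $d=0$ and $w=0$, then $x(t)\to0$ and only finitely many spikes occur.*

*Proof.* The coordinates removed in Section 5.1 obey a Hurwitz LTI system driven by the reduced state, $u$ and $d$. Hence $(\bar x,\bar u)$ lifts to a constant or sinusoidal solution of the full plant, and Proposition 3 holds for the full state.

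Let $\Gamma:=\sup_t|C\bar x(t)|$ for the lifted solution, which equals $h\Delta_{\min}$ in case (a). Then (ii) follows, since the term $c/L^2$ is absorbed by enlarging $c$ in the denominator. In (iii), the output is integrable, so the number of spikes is finite. ∎

Theorem 1(i), inequality (3) and Theorem 2 give the announced law.

**Corollary 1.** *Under Assumption 1, $1/(cL)\le\mathcal E(\delta)\le c/L$ for all small $\delta$. If (4) also holds, then*

$$\frac{h\Delta_{\min}}{L+\log L+c}\le\mathcal E(\delta)\le\frac{h\Delta_{\min}}{L-c\log L}.$$

**Remark 1.** Theorem 1 also constrains bounds of the type given in [1]. Suppose Assumption 1 holds with $p=1$, and a controller ensures $\limsup|Cx|\le\varepsilon+G\delta$ at every level $\delta$, with $G\ge1$. Taking $\delta=\varepsilon^2/G$ gives $\log G\ge h\Delta_{\min}/\varepsilon-O(\log(1/\varepsilon))$ as $\varepsilon\to0$. With fixed thresholds, a small offset thus costs an exponentially large gain.

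**Remark 2.** The controller uses a clock, the exact model and the exact spiking times, and we make no claim about its computational cost. Each episode causes an excursion of fixed size. For this reason the transient bound (9) keeps an offset, and only the ultimate bound is free of it.

## 7 A class of nonlinear systems

The hold phase operates at distance $O(1/T)$ from the origin, while spikes are of order $T$ apart. The effect of the nonlinearity between two spikes therefore does not vanish as $\delta\to0$. It is, however, of the order of the threshold. This allows us to keep the sharp constant when the threshold is small but fixed.

**Assumption 2.** The maps $f$ and $g$ are $C^2$, $(A,B)$ is stabilizable, $(A,C)$ is observable and (4) holds. The matrix $A$ has no eigenvalue on the imaginary axis, and its eigenvalues with positive real part are simple. Both thresholds equal $\Delta$.

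**Theorem 3.** *Under Assumption 2, there are $r,\Delta_0>0$ such that, for every $\Delta\le\Delta_0$, there are a controller and $\delta_0>0$ with the following property. Every scenario with $|x(0)|\le r$ and level at most $\delta\in(0,\delta_0]$ has a complete solution, and*

$$\limsup_{t\to\infty}\big(|x|+|u|\big)\le\frac cL,\qquad\limsup_{t\to\infty}|g(x)|\le\frac{h\Delta}{L-c\log L}.$$

The proof is in Appendix C. By Theorem 1(ii), the constant $h\Delta$ cannot be lowered by any controller, or family of controllers indexed by $\delta$, whose ultimate bound on $|x|+|u|$ tends to zero with $\delta$.

## 8 Illustrative examples

*Single-link manipulator.* Linearize the flexible-joint manipulator of [1] at the upright position, and encode only the error in the link angle. The transfer function is $1/(s^4+1.9s^2-0.1)$, with poles close to $\pm0.226$ and $\pm1.397\iota$. Assumption 1 and (4) hold, so for equal thresholds $\Delta$,

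$$\lim_{\delta\to0}\mathcal E(\delta)\log(1/\delta)=h\Delta\approx0.226\,\Delta.$$

Asymptotically, halving the error requires squaring the noise level. It matters that the error is encoded. The simulations of [1] encode absolute angles, so some neurons fire at the set-point and $g(0)\ne0$.

*Inverted pendulum.* Consider $\ddot\theta=a_1\sin\theta-a_2\dot\theta+u+d$ and $y=\theta+w$, with $a_1>0$ and $a_2\ge0$. For equal thresholds, Assumption 2 holds with $h=(\sqrt{a_2^2+4a_1}-a_2)/2$. For small fixed $\Delta$, the optimal local ultimate angle error, in the sense of Section 7, is asymptotic to $h\Delta/\log(1/\delta)$.

## 9 Conclusions

For stabilizable and detectable LTI plants with $h>0$, integrate-and-fire communication with fixed thresholds imposes no floor on the ultimate error, but it makes the dependence on the noise logarithmic. The exact constant is $h\Delta_{\min}$ for one output and no zero at the origin, and it persists locally for the nonlinear class of Section 7. We did not determine the constant for several outputs or in the presence of a zero at the origin. It also remains open whether a finite-dimensional neuromorphic decoder can approach the limit.

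## A Proof of Proposition 1

*A family of scenarios.* Let $\alpha:=\delta/\sqrt p$. Take $|x_0|\le\delta$ and numbers $\kappa_{\nu,j}\in[0,\alpha]$, $j\ge1$. The *current* parameter $\kappa_\nu$ is $\kappa_{\nu,j}$ while neuron $\nu$ charges toward its $j$-th spike. Define

$$w_i:=-\operatorname{sign}(g_i(x))\,\kappa_\nu\min\{|g_i(x)|,1\},$$

where $\nu$ is the neuron of channel $i$ that matches the sign of $g_i(x)$. Then $|w|\le\delta$, and neuron $\nu$ integrates $z_\nu-\kappa_\nu\min\{z_\nu,1\}$, where $z_\nu=z_\nu(g(x))$. In particular, $N(t)\le\int_0^t\rho(g(x))$. If one of these scenarios has an incomplete solution, we are done, so assume that none has.

Fix $x_0$ and the input. Let $Q(t)$ and $Q_1(t)$ be the integrals of $z_\nu$ and $\min\{z_\nu,1\}$ since the last spike of $\nu$, or since time $0$ if there is none. If the next spike of $\nu$ occurs at $\tau_\nu$, then

$$\kappa_\nu=\big(Q(\tau_\nu)-\Delta_\nu\big)/Q_1(\tau_\nu). \tag{A.1}$$

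So distinct parameters give distinct finite firing times.

Let $\kappa<\kappa'$ give the times $\tau\le\tau'$, and suppose $z_\nu\le R$ on the charging interval up to $\tau'$, with $R\ge1$. Then $(\kappa'-\kappa)Q_1(\tau)\le Q(\tau')-Q(\tau)$ and $Q_1(\tau)\ge\Delta_\nu/R$. Hence

$$|\kappa'-\kappa|\le R^2|\tau'-\tau|/\Delta_\nu. \tag{A.2}$$

*Construction of a record.* We construct times $0=s_0<s_1<\cdots$, a record, and compact sets $\Omega_k\subset\mathbb R^n\times[0,\alpha]^{2p}$ of positive measure $|\Omega_k|$. A point of $\Omega_k$ consists of $x_0$ and the parameters that are current just after $s_k$. With the earlier parameters determined by (A.1), every point of $\Omega_k$ generates the constructed record on $[0,s_k]$. We start with $\Omega_0=\{|x_0|\le\delta\}\times[0,\alpha]^{2p}$.

Given $\Omega_k$, the input until the next spike is the same for all its points. Let $\tau_\nu\in(s_k,\infty]$ be the firing times under this input, and let $\tau:=\min_\nu\tau_\nu$. These are Borel functions on $\Omega_k$. By (A.1) and Fubini's theorem, finite ties have measure zero.

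Call a point *calm* if $x\in Z$ on $[s_k,\min\{\tau,s_k+L\}]$. Keep either the calm points or the other points, whichever set has larger measure. There are two possibilities.

*Silent step.* Suppose $\tau>s_k+L$ on at least half of the kept set. Put $s_{k+1}:=s_k+L$, and let $\Omega_{k+1}$ be a compact subset of these points with $|\Omega_{k+1}|\ge|\Omega_k|/8$.

*Spiking step.* Otherwise, some neuron $\nu$ fires first, alone and by time $s_k+L$, on a subset $\Omega'$ of the kept set with $|\Omega'|\ge|\Omega_k|/(8p)$. Call the step *regular* if $z_\nu\le1$ throughout the charging interval of this spike for all points of $\Omega'$, and put $R=1$ in this case. If the step is not regular, shrink $\Omega'$ to a subset of positive measure on which $z_\nu\le R$ for some finite $R$.

Replace the coordinate $\kappa_\nu$ by $\tau_\nu$. By (A.1) and (A.2), the image of $\Omega'$ is a Borel set of measure at least $\Delta_\nu|\Omega'|/R^2$. Hence its slice at some time $s_{k+1}\in(s_k,s_k+L]$ has measure at least $\Delta_\nu|\Omega'|/(R^2L)$.

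Add the spike $(\nu,s_{k+1})$ to the record. Take a compact subset of the slice with at least half its measure, and let $\Omega_{k+1}$ be its product with the range $[0,\alpha]$ of the new parameter of $\nu$. For a regular step,

$$|\Omega_{k+1}|\ge\frac{\alpha\Delta_{\min}}{16pL}|\Omega_k|\ge e^{-(L+\log L+c_0)}|\Omega_k|.$$

*The limit scenario.* The values (A.1) are continuous in $x_0$. The sets of full parameter sequences corresponding to the $\Omega_k$ are therefore nonempty, nested and compact in the product topology. Take a point in their intersection.

Its solution is complete, so $s_k\to\infty$. Suppose $(x,u)\in Z\times U$ from $s_{k_0}$ on. Then the calm points were kept at every step $k\ge k_0$. Consequently, all spiking steps after $k_0$ are regular, except possibly the first one of each neuron. There are at most $s_k/L$ silent steps up to $s_k$, and $\log8<3$. Thus

$$\log|\Omega_k|\ge-3s_k/L-N(s_k)(L+\log L+c_0)-O(1).$$

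On the other hand, all points of $\Omega_k$ have solutions in $Z$ on $[s_{k_0},s_k]$ under one $U$-valued input. The flow $x_0\mapsto x(s_{k_0})$ is a diffeomorphism near the compact projection of $\Omega_{k_0}$. The hypothesis thus gives $\log|\Omega_k|\le-Hs_k+O(1)$. Comparing the two estimates and using $s_{k+1}-s_k\le L$ proves the proposition. ∎

## B Proof of Proposition 2

List $\lambda_0=0$ and the eigenvalues of $A$ on the range of $\Pi$, with multiplicity, as $\lambda_0,\dots,\lambda_m$. Order them so that the real parts $a_j$ are nondecreasing. Note that $\sum_ja_j=\chi h$.

Let $n_j$ be the number of indices $l<j$ with $\lambda_l=\lambda_j$. Fix a channel $i$, put $S:=T/r_i\ge1$, and define $\psi_j(\tau):=(\tau/S)^{n_j}e^{\lambda_j\tau}$.

**Lemma 3.** *There is $\varepsilon_0>0$, depending only on $A$ and $p$, with the following property. Let $T$ be admissible, and let the matrix $V=(V_{kj})_{k,j=0}^m$ satisfy $|V_{kj}-\psi_j(kS)|\le\varepsilon_0e^{a_jkS}$. Then, for all $\gamma\in\mathbb C^{m+1}$ and all $j$,*

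$$|\gamma_j|\,e^{a_j(m+1)S}\le c\,e^{\chi hS}|V\gamma|.$$

*Proof.* Let $\zeta_j:=e^{\lambda_jS}$, $V^0:=(\psi_j(kS))=(k^{n_j}\zeta_j^k)$ and $D:=\exp(S\sum_jja_j)$. The confluent Vandermonde formula gives

$$|\det V^0|=\prod_jn_j!\prod_{l<j}D_{lj},$$

where $D_{lj}=|\zeta_j-\zeta_l|$ if $\lambda_l\ne\lambda_j$, and $D_{lj}=|\zeta_j|$ otherwise. We have $D_{lj}\ge e^{a_jS}/c$, by $S\ge1$ when $a_l<a_j$ and by admissibility when $a_l=a_j$. Hence $|\det V^0|\ge D/c$.

For $\varepsilon_0\le1$, the entries of $V$ and $V^0$ are bounded by $ce^{a_jkS}$. The Leibniz expansion and the rearrangement inequality give $|\det V-\det V^0|\le c\varepsilon_0D$. All these constants depend only on $A$ and $p$. For small $\varepsilon_0$, we get $|\det V|\ge D/c$.

By the same rearrangement, every minor that omits column $j$ is at most

$$c\exp\Big(S\sum_{l<j}(l+1)a_l+S\sum_{l>j}la_l\Big).$$

Cramer's rule yields

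$$|\gamma_j|e^{a_j(m+1)S}\le c\exp\Big(S\sum_{l<j}a_l+S(m+1-j)a_j\Big)|V\gamma|.$$

Since $a_j\le a_l$ for $l\ge j$, the exponent is at most $S\sum_la_l=\chi hS$. ∎

*Step 1: a noise-free approximation.* Let $\nu:=\nu_i$ and $x^\circ(\tau):=e^{A(\tau-t)}\Pi\tilde x(t)$. Redefine $\tilde x$ and $\tilde\xi_\nu$ to be zero before $s$, including at negative times. On the range of $\Pi$, the backward flow grows at most polynomially. By (ii), (iii) and variation of constants,

$$|\tilde x-x^\circ|\le T^c\eta \tag{B.1}$$

on any window of length $O(T)$ ending at $t$.

*Step 2: the spiking times.* The mean of $z_\nu(\bar y/T)$ is $\Delta_\nu/S$. By (i), the charge received over a subinterval of $[s,t]$ of length $\Lambda$ differs from $\Lambda\Delta_\nu/S$ by at most $P\Delta_\nu/S+\Lambda T^{-3}$. Put $\varepsilon:=P+c/T$, which we may assume to be at most one. Consecutive spikes of $\nu$ in $(s,t]$ are then between $S-\varepsilon$ and $S+\varepsilon$ apart, and no spike-free subinterval is longer than $S+\varepsilon$.

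Let $t_0<\dots<t_m$ be the last $m+1$ spikes of $\nu$ in $(s,t]$. If there are fewer, complete the list backward in steps of $S$ from the earliest one. If there are none, start from $t_m=s$. The added points are at most $s+1$, so (ii), (5) and Gronwall's inequality give $|\tilde\xi_\nu|\le c\eta$ there. At actual spikes, $\tilde\xi_\nu=0$. Shifting time so that $t_0=0$, we have

$$|\tilde\xi_\nu(t_k)|\le c\eta,\qquad|t_k-kS|\le m\varepsilon,\qquad t\le(m+1)(S+1). \tag{B.2}$$

*Step 3: the rectifier.* On $[s,t]$, we can write $\dot{\tilde\xi}_\nu=\pm\theta\tilde y_i$ with a fixed sign and a measurable $\theta\in[0,1]$. Let $\bar\theta$ be the indicator of $z_\nu(\bar y)>0$. By (i), we can take $\theta=\bar\theta$ wherever $|\bar y_i|>T^{-2}$. Set $\theta=\bar\theta$ before $s$ as well. Then $\theta\ne\bar\theta$ only on a subset of $[0,t]$ of measure at most $c/T$. By (B.1) and (B.2),

$$\Big|\int_0^{t_k}\theta\,C_ix^\circ\Big|\le T^c\eta,\qquad k=0,\dots,m. \tag{B.3}$$

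Let $\theta_0$ be the mean of $\bar\theta$, which is $1$ in case (a) and $1/2$ in case (b). For $|\beta|\le\|A\|$ and $\tau\in[0,t]$, we claim that

$$\Big|\int_0^\tau\big(\theta(\tau')/\theta_0-1\big)e^{\iota\beta\tau'}d\tau'\Big|\le2P+c/T. \tag{B.4}$$

In case (a), the integrand vanishes. In case (b), $\bar\theta/\theta_0-1=\pm1$ changes sign under a shift by $P/2$. Its weighted integrals over successive half-periods form a geometric sequence with ratio $-e^{\iota\beta P/2}$. For $\omega\ge2\|A\|$, this ratio is at distance at least $\sqrt2$ from $1$. Summing the sequence, and adding the last partial half-period and the set where $\theta\ne\bar\theta$, proves (B.4).

*Step 4: extrapolation.* Write $\int_0^\tau C_ix^\circ=\sum_j\gamma_j\psi_j(\tau)$ and define

$$V_{kj}:=\psi_j(0)+\int_0^{t_k}(\theta/\theta_0)\,\dot\psi_j.$$

By (B.3), $|V\gamma|\le T^c\eta$.

The derivative $\dot\psi_j$ is a combination, with bounded coefficients, of at most two terms $(\tau/S)^le^{a_j\tau}e^{\iota\beta\tau}$. The factor $(\tau/S)^le^{a_j\tau}$ is nonnegative and nondecreasing. Integration by parts, (B.4) and (B.2) therefore give

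$$|V_{kj}-\psi_j(kS)|\le|V_{kj}-\psi_j(t_k)|+|\psi_j(t_k)-\psi_j(kS)|\le c_3(P+c/T)e^{a_jkS},$$

where $c_3$ depends only on $A$. We fix $\omega$ so that $c_3P\le\varepsilon_0/2$. Lemma 3 then applies for large $T$.

Since $hS\le T$ and $t+1\le(m+1)S+m+2$, we obtain

$$|C_ix^\circ|=\Big|\sum_j\gamma_j\dot\psi_j\Big|\le T^ce^{\chi T}\eta\quad\text{on }[t,t+1].$$

This holds for every channel. By Lemma 1, $|x^\circ(t)|=|\Pi\tilde x(t)|$ satisfies a bound of the same form, and (iii) completes the proof. ∎

## C Proof of Theorem 3

*Step 1: localization.* Multiply the nonlinear remainders of $f$ and $g$ by a smooth cutoff that equals one on the ball of radius $r_*$ and vanishes outside the ball of radius $2r_*$. For $\Delta\le r_*$, divide $x,u,d,w,\xi$ by $\Delta$. The modified plant has thresholds equal to one. Each of its remainders $\varphi$ satisfies

$$\varphi(0)=0,\qquad\|D\varphi(z)\|\le\epsilon\min\{|z|,1\},\qquad \epsilon=O(r_*). \tag{C.1}$$

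We show that Proposition 3 holds for this plant when $\epsilon$ is small, with $(b\bar x,b\bar u)$ replaced by the equilibria defined in Step 2, and with constants depending only on the linearization.

This suffices. In the original units, (9) gives $|x|+|u|\le c(|x(0)|+\delta+\Delta)$, with $c$ independent of $\Delta$. For small $r$, $\delta_0$ and $\Delta_0$, the solution stays where the two plants coincide. The scaling changes $L$ only by $\log\Delta$, and the ultimate bounds follow as in Theorem 2.

*Step 2: the controller and the coarse estimates.* By (4), (C.1) and the contraction principle, for each $b\ge0$ there is $(x_b,u_b)$ with

$$f(x_b,u_b,0)=0,\qquad g(x_b)=bh,\qquad|(x_b,u_b)|\le cb.$$

We use the controller of Section 5.3, case (a), with these equilibria and with the modified plant as its model.

Twins of level at most $\eta$ now satisfy

$$\dot{\tilde x}=(A+E)\tilde x+O(\eta),\qquad\tilde y=(C+G)\tilde x+O(\eta),\qquad\|E(\tau)\|,\|G(\tau)\|\le\epsilon. \tag{C.2}$$

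For small $\epsilon$, the terms $E\tilde x$ and $G\tilde x$ are absorbed in the left-hand side of Lemma 1. Hence (6) holds, and so does Lemma 2, with a smaller $\gamma$. Estimate (10) holds by a quadratic Lyapunov function for $A+BK$, and (11) by Gronwall's inequality. The proofs of (9) and of Steps 1 and 2 of Proposition 3 use only these facts. It remains to replace (15) and Proposition 2.

*Step 3: a two-sided estimate.* Choose $a>0$ and an inner product for which the ranges of $\Pi_\pm$ are orthogonal and $\pm\langle Av,v\rangle\ge2a|v|^2$ on them. If $\dot v=(A+E)v+q$ on $[s,t]$ and $\epsilon$ is small, then

$$|v(\tau)|\le c\big(|\Pi_-v(s)|+e^{-a(t-\tau)}|\Pi_+v(t)|+\|q\|_{[s,t]}\big). \tag{C.3}$$

To see this, integrate $\Pi_-v$ forward and $\Pi_+v$ backward. Then absorb the term $Ev$ in the supremum norm weighted by the bracket in (C.3).

Together with (12) and (6), this gives (15). As $\Pi_0=0$, nothing else is needed in Step 4 of Proposition 3.

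*Step 4: sparse spikes.* In Step 3 of Proposition 3, estimate (14) and (C.1) give $\|E\|,\|G\|\le c\epsilon/T$ on $[s,t]$, where $t=k+1$. We prove Proposition 2 for $\chi=1$ with this property in place of (iii).

Set $E=0$ and $G=0$ before $s$. Let $x^\circ$ solve $\dot x^\circ=(A+E)x^\circ$ with $\Pi_-x^\circ(s)=0$ and $\Pi_+x^\circ(t)=\Pi_+\tilde x(t)$. By (C.3), this boundary value problem has a unique solution, and $|\tilde x-x^\circ|\le c\eta$ on $[s,t]$. Before $s$, $x^\circ$ decays backward in time. So (B.1) holds.

Steps 2 and 3 of Appendix B apply with $\theta\equiv1$. After the time shift, they give (B.2) and

$$\Big|\int_0^{t_k}(C+G)x^\circ\Big|\le T^c\eta,\qquad k=0,\dots,m. \tag{C.4}$$

Let $v:=\Pi_+x^\circ$. Differentiating the two norms shows that the cone $|\Pi_-x^\circ|\le(\sup\|E\|/a)|v|$ is forward invariant, and $x^\circ$ lies in it up to time $s$. Hence $\Pi_-x^\circ=X(\tau)v$ with $\|X\|\le c\epsilon/T$. It follows that

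$$\dot v=(A_++\hat E)v,\qquad(C+G)x^\circ=(C+\hat G)v,\qquad\|\hat E\|,\|\hat G\|\le c\epsilon/T.$$

We now use Levinson's argument [16] on $[0,t]$. For $j\ge1$, let $v_j$ be the eigenvector of $A_+$ for $\lambda_j$, normalized by $Cv_j=\lambda_j$. This is possible by observability. Let $P_j$ be the spectral projection of $A_+$ for the eigenvalues of real part at most $a_j$. Consider

$$\phi_j(\tau)=v_j+\int_0^\tau e^{(A_+-\lambda_j)(\tau-\tau')}P_j\hat E\phi_j\,d\tau'-\int_\tau^te^{(A_+-\lambda_j)(\tau-\tau')}(I-P_j)\hat E\phi_j\,d\tau'.$$

Both kernels are bounded because the eigenvalues are simple, and $\int_0^t\|\hat E\|\le c\epsilon$. The contraction principle gives a solution with $|\phi_j-v_j|\le c\epsilon$. The functions $e^{\lambda_j\tau}\phi_j(\tau)$ thus form a basis of solutions, and we can write $v=\sum_{j\ge1}\gamma_je^{\lambda_j\tau}\phi_j$.

Put $\gamma_0:=-\sum_{j\ge1}\gamma_j$, $V_{k0}:=1$ and, for $j\ge1$,

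$$V_{kj}:=1+\int_0^{t_k}e^{\lambda_j\tau}(C+\hat G)\phi_j\,d\tau.$$

Since $a_j>0$, we have $|V_{kj}-e^{\lambda_jkS}|\le c(\epsilon+1/T)e^{a_jkS}$. So Lemma 3 applies for small $\epsilon$ and large $T$. By (C.4), $|V\gamma|\le T^c\eta$. Therefore

$$|\tilde x(t)|\le c\eta+c\sum_{j\ge1}|\gamma_j|e^{a_jt}\le T^ce^T\eta,$$

which is the estimate required in Step 3 of Proposition 3. ∎
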